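\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kinf}{\mathcal K_{\inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Acr}{\mathcal A_{\text{cr}}}
\newcommand{\Anc}{\mathcal A_{\text{non-cr}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}.}

\title{\bf On Optimal Regret in Penalized Stochastic Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the penalized multi-armed bandit of Fang, Li and Samorodnitsky, each arm is owed a fraction of the rounds and every missing pull is charged a penalty. We determine the optimal gap-dependent regret of this problem, including its leading constant, for rewards in $[0,1]$. The lower bound applies to every consistent policy. The matching upper bound is attained without knowledge of the horizon $T$, needs no separation between gaps and penalty rates, and allows the fractions to vanish with $T$ at any speed. For fixed fractions, the constant improves on the earlier bound by a factor that is at least $16$ and can be arbitrarily large. We also reduce the expected maximal shortfall from $O(\log T)$ to a constant, and the worst-case regret with $K$ arms from $O(\sqrt{KT\log T})$ to the optimal $O(\sqrt{KT})$.
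\end{abstract}

\section{Introduction}

The stochastic multi-armed bandit (MAB) goes back to \citet{robbins}. In each of $T$ rounds a learner pulls one of $K$ arms and receives a reward from that arm's unknown law $\nu_k$, whose mean is $\mu_k$. A pull of arm $k$ loses $\Delta_k=\mu^*-\mu_k$ on average, where $\mu^*=\max_j\mu_j$, and the regret is the expected total loss. This problem is well understood. The optimal coefficient of $\log T$ was identified by \citet{lai} and \citet{bk}, and is attained for bounded rewards \citep{ht}. The worst-case rate is $\sqrt{KT}$ \citep{moss}, and one algorithm can achieve both \citep{switch}.

Fairness requirements change the benchmark. \citet{li}, \citet{claure} and \citet{patil} require every arm to be pulled at a minimum rate. \citet{fls}, abbreviated FLS below, replace this constraint with a penalty: arm $k$ is owed $\tau_kT$ pulls, and each missing pull costs $A_k$. Related models include that of \citet{ron}, where the number of pulls owed depends on the unknown means, and the general concave objectives of \citet{ad}.

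The main result of FLS is their Theorem 4.2 (we use the numbering of the arXiv version). For fixed positive fractions, it bounds the penalized regret of a hard-threshold upper confidence bound (UCB) algorithm with the leading term
\begin{equation}\label{e:old}
\sum_{k:\,\Delta_k>A_k}\frac{8\log T}{\Delta_k-A_k}.
\end{equation}
It assumes that, for some $c_a>0$, every arm has either $A_k-\Delta_k\ge c_a$ or $0<\Delta_k-A_k<c_a/4$. To our knowledge this is the best gap-dependent bound available for the model. The accompanying gap-dependent lower bounds concern that one algorithm on particular instances, so the best achievable regret was left undetermined.

We show that the optimal leading term is
\begin{equation}\label{e:new}
\Gamma\log T,\qquad \Gamma=\sum_{k:\,\Delta_k>A_k}\frac{\Delta_k-A_k}{\Kinf(\nu_k,\mu^*-A_k)},
\end{equation}
where $\Kinf$ is the minimal Kullback--Leibler divergence defined below. No separation assumption is needed. More generally, we give one formula for the optimal regret that is valid however the fractions vary with $T$, provided their sum stays away from one (Theorems \ref{thm:main} and \ref{thm:lower}). It shows a change of regime when the fractions decay polynomially.

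Our algorithm has a plain and a clipped version. Both attain the formula, and both keep the expected maximal shortfall bounded for every arm with $A_k>\Delta_k$. The plain version has explicit finite-horizon bounds that parallel the four parts of the theorem of FLS. The clipped version has worst-case regret $O(\sqrt{KT})$. We prove that no policy can combine these last two guarantees.

\head{Notations}
Write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and
\[
\ell(x)=\log(x+e),\qquad h(x)=(x+e)\,\ell(x)^2 .
\]
We set $a/0=\infty$ for $a>0$, $\sup\emptyset=0$ and $\inf\emptyset=\infty$. For a law $F$ on $[0,1]$, $\Kinf(F,\theta)$ is the infimum of $\KL(F,F')$ over laws $F'$ on $[0,1]$ with mean greater than $\theta$. The divergence between Bernoulli laws is $\kl(\cdot,\cdot)$.

\section{The Penalized Regret}

An \emph{instance} $\nu$ consists of $K\ge2$ laws on $[0,1]$ with means $\mu_k<1$. Only the point mass at one is thereby excluded. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ have law $\nu_k$, and all rewards are independent. The average of the first $n$ is $\hat\mu_{k,n}$. The learner knows the rates $A_k\ge0$ and the fractions $\tau_k\ge0$, whose \emph{slack} $s=1-\sum_k\tau_k$ is positive.

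A policy $\pi$ pulls arm $\pi_t$ in round $t$. Let $N_k(t)$ count the pulls of $k$ up to round $t$, and call $D_k(t)=(\tau_kt-N_k(t))_+$ its \emph{shortfall}. The objective is the total reward minus $\sum_kA_kD_k(T)$. The penalized regret of FLS compares it with the best fractional allocation for known means:
\[
R_\pi(T)=\E\Lambda,\qquad
\Lambda=\sum_k\bigl[\Delta_kN_k(T)+A_kD_k(T)-\min\{\Delta_k,A_k\}\tau_kT\bigr].
\]
Following FLS, the critical arms are $\Acr=\{k:0<\Delta_k\le A_k\}$ and the non-critical arms are $\Anc=\{k:\Delta_k>A_k\}$. Put
\[
g_k=(\Delta_k-A_k)_+,\qquad c_k=(A_k-\Delta_k)_+,\qquad
\phi_k(x)=g_kx+\min\{\Delta_k,A_k\}(x-\tau_kT)_+ .
\]
Splitting $N_k(T)-\tau_kT$ into its positive and negative parts gives
\begin{equation}\label{e:loss}
\Lambda=\sum_k\bigl[\phi_k(N_k(T))+c_kD_k(T)\bigr].
\end{equation}
All terms are nonnegative. On $[0,\infty)$ the function $\phi_k$ is convex, nondecreasing and $\Delta_k$-Lipschitz, and
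\begin{equation}\label{e:phi}
\max\{g_kx,\ \Delta_k(x-\tau_kT)_+\}\le\phi_k(x)\le\Delta_kx .
\end{equation}

Let $I_k(\theta)=\Kinf(\nu_k,\theta)$ for $\mu_k<\theta<1$, and $I_k(\theta)=0$ for $\theta\le\mu_k$. The optimal regret will turn out to be
\begin{equation}\label{e:Phi}
\Phi(T)=\sum_{k:\,\Delta_k>0}\phi_k(n_k^*),\qquad
n_k^*=\max\Bigl\{\frac{\ell(T)}{I_k(\mu^*)},\ \min\Bigl\{\tau_kT,\ \frac{\ell(\tau_kT)}{I_k(\mu^*-A_k)}\Bigr\}\Bigr\}.
\end{equation}
The two entries of the maximum correspond to two questions about arm $k$. The first is whether it is the best arm, which affects order $T$ rounds. The second is whether its quota is worth filling, which affects only $\tau_kT$ rounds.

\section{A Shadow-Price UCB Algorithm}

\head{Confidence bounds}
For $\theta\in[0,1)$, $n\ge0$ and $x\ge0$, let
\begin{align*}
M_{k,n}(\theta)&=\int_0^1\prod_{i=1}^n\Bigl(1-z+z\,\frac{1-X_{k,i}}{1-\theta}\Bigr)dz,\\
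U_k(n,x)&=\sup\Bigl\{\theta\in[0,1):\max_{0\le m\le n}M_{k,m}(\theta)<h(x)\Bigr\}.
\end{align*}
Thus $U_k(0,x)=1$, and $U_k$ is nonincreasing in $n$ and nondecreasing in $x$. The process $M_{k,n}$ is the universal portfolio of \citet{cover}. Such mixtures were used for confidence sequences by \citet{oj} and for bandits by \citet{ajk}.

The \emph{plain} version of the algorithm sets $V_k\equiv1$. The \emph{clipped} version sets $V_k(0,t)=1$ and
\[
V_k(n,t)=\hat\mu_{k,n}+\sqrt{\tfrac2n\log_+\tfrac{t}{Kn}},\qquad n\ge1.
\]
This is an index of the MOSS type \citep{moss}, and the idea of clipping by it comes from \citet{mots}. In round $t$, with $n=N_k(t-1)$, arm $k$ has one index for each of the two questions:
\[
i_k(t)=\min\{U_k(n,t),V_k(n,t)\},\qquad q_k(t)=\min\{U_k(n,\tau_kt),V_k(n,t)\}\le i_k(t).
\]

\head{Calendar}
Let $p_k=\tau_k/(1-s/2)$ for $k\in[K]$, and $p_0=1-\sum_{k\in[K]}p_k\ge s/2$. By \citet{tijdeman}, there is a sequence $\sigma_1,\sigma_2,\dots$ in $\{0,\dots,K\}$ such that
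\begin{equation}\label{e:calendar}
\bigl|\#\{u\le t:\sigma_u=k\}-p_kt\bigr|\le1\qquad\text{for all $k$ and $t$.}
\end{equation}
See also \citet{angel} for an explicit construction. Fix such a sequence. Arm $k$ \emph{owns} the rounds with $\sigma_t=k$, and rounds with $\sigma_t=0$ are \emph{unowned}. Arm $k$ is \emph{behind} in round $t$ if $N_k(t-1)<\tau_kt$.

\begin{algorithm}[ht]
\caption{Shadow-Price UCB.}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Fractions $\tau_k$, rates $A_k$, and the version (plain or clipped).
\FOR{$t=1,2,\dots$}
\STATE Compute the price $\lambda_t=\min_{t/2\le u\le t}\max_ki_k(u)$.
\IF{$k=\sigma_t\ne0$, arm $k$ is behind, and $q_k(t)+A_k\ge\lambda_t$}
\STATE Pull $k$. This is a \emph{quota round}.
\ELSE
\STATE Pull an arm $j$ with the largest $i_j(t)$. This is a \emph{free round}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round is a \emph{refusal} of $k$ if $k$ owns it and is behind, but $q_k(t)+A_k<\lambda_t$. Refusals are free rounds, and every free round has $i_{\pi_t}(t)\ge\lambda_t$.

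Two existing approaches are close to this one.

\smallskip\noindent\textit{Hard-threshold UCB (FLS).} It adds $A_k$ to the index of every arm that is behind, so these arms compete with each other. We keep their bonus, but offer it to one arm per round and compare it with a price that contains no bonuses.

\smallskip\noindent\textit{Rate-constrained UCB \citep{claure} and Fair-Learn \citep{patil}.} They reserve rounds for the quotas, the former through a schedule fixed in advance. They never give up a quota, so their penalized regret is linear when a non-critical arm has a fixed positive fraction.

\section{Theoretical Analysis of the Shadow-Price UCB Algorithm}

We write $R(T)$ for the regret of our algorithm. For $c>0$, let $t_0(c)$ be the least positive integer $t$ with $t\ge40K\ell(t)/(sc^2)$. Since $t/\ell(t)$ increases, the inequality then holds for all larger $t$. The number $t_0(c)$ does not involve the horizon.

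\head{Eventual Fairness}
An arm whose penalty rate exceeds its gap eventually keeps pace with its quota for good.

\begin{theorem}\label{thm:fair}
In either version, if $A_k>\Delta_k$, then almost surely $D_k(t)\le2$ for all sufficiently large $t$.
\end{theorem}

\subsection{Regret Analysis: Upper Bounds}

\begin{theorem}[Optimal gap-dependent upper bound]\label{thm:main}
Fix any instance $\nu$, any rates $A=(A_k)$ and any $c_0>0$.
\begin{itemize}
\item[a.] There is $C=C(\nu,A,c_0)$ such that, for all $T\ge1$ and all fractions with $s\ge c_0$, the plain version satisfies
\[
R(T)\le\Phi(T)+C\sqrt{\ell(T)}.
\]
\item[b.] The clipped version satisfies $R(T)\le\Phi(T)+o(\log T)$, uniformly over the same fractions.
\item[c.] For fixed positive fractions, the plain version satisfies $R(T)\le\Gamma\log T+O(\log\log T)$.
\item[d.] For fixed positive fractions and $\Anc=\emptyset$, both versions satisfy $\sup_TR(T)<\infty$.
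\end{itemize}
\end{theorem}

Pinsker's inequality gives $I_k(\mu^*-A_k)\ge2g_k^2$. Hence \eqref{e:new} is at most one sixteenth of \eqref{e:old}.

The gain over the earlier algorithm itself can be arbitrarily large. In the instance behind Theorem 4.6 of FLS, one arm always pays $\Delta$, the others pay zero, and $A_k\equiv A<\Delta$. They show that hard-threshold UCB then has regret at least $(K-1)\log T/(\Delta-A)$ for large $T$. The zero arms have $I_k(\theta)=-\log(1-\theta)\ge\theta$, so $\Gamma\le K-1$ however small $\Delta-A$ is.

The next theorem has explicit constants. Its parts correspond to those of Theorem 4.2 of FLS, with both of their assumptions removed.

\begin{theorem}[Finite-horizon form]\label{thm:finite}
The plain version satisfies the following for all instances, fractions, rates and horizons.
\begin{itemize}
\item[a.] If $c_k>0$, then $\E\sup_{t\ge2t_0(c_k)/s}D_k(t)\le4$.
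\item[b.] If $k\in\Acr$, then $\E N_k(T)\le\max\{4\ell(T)/\Delta_k^2,\ \tau_kT\}+6$.
\item[c.] If $k\in\Anc$, then $\E N_k(T)\le\max\{4\ell(T)/\Delta_k^2,\ \min\{\tau_kT,\,4\ell(\tau_kT)/g_k^2\}\}+6$.
\item[d.] With $\mathcal B_T=\{k:c_k>0,\ T<2t_0(c_k)/s\}$,
\begin{align*}
R(T)\le{}&\sum_{k\in\Anc}\max\Bigl\{\frac{4\ell(T)}{\Delta_k},\ \min\Bigl\{g_k\tau_kT,\frac{4\ell(\tau_kT)}{g_k}\Bigr\}\Bigr\}
+\sum_{k\in\Acr}\Bigl(\frac{4\ell(T)}{\Delta_k}-\Delta_k\tau_kT\Bigr)_+\\
&+\sum_{k\in\mathcal B_T}c_k\tau_k\min\{T,t_0(c_k)\}+6\sum_k\max\{\Delta_k,A_k\}.
\end{align*}
\end{itemize}
\end{theorem}

The set $\mathcal B_T$ contains only arms with $c_k=O(s^{-1}\sqrt{K\ell(T)/T})$. Up to a factor depending on the slack, these are the arms that assumption (i) of FLS rules out. The term for critical arms is printed in FLS with $\tau_kT$ in place of $\Delta_k\tau_kT$. The latter is the form that follows from their part b.

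\head{Maximal Inequality}
Theorem 4.3 of FLS bounds the expected largest shortfall by $O(\log T)$, with a coefficient that can diverge when two of the values $\mu_j+A_j$ approach each other. Neither effect occurs for our algorithm.

\begin{theorem}\label{thm:max}
If $c_k>0$, then
\[
\E\sup_{t\ge1}D_k(t)\le
\begin{cases}
4+\tau_kt_0(c_k)&\text{for the plain version},\\
4+\tau_kt_0(c_k/2)+28\tau_kK/c_k^2&\text{for the clipped version}.
\end{cases}
\]
\end{theorem}

\head{Gap-independent Upper Bound}
Clipping removes the factor $\sqrt{\log T}$ from Theorem 4.5 of FLS.

\begin{theorem}\label{thm:free}
For all instances, fractions, rates and horizons, the clipped version satisfies
\[
R(T)\le20\sqrt{KT}+3\sum_kA_k.
\]
The plain version satisfies $R(T)\le7\sqrt{KT\ell(T)}+3\sum_kA_k$.
\end{theorem}

\subsection{Regret Analysis: Lower Bounds}

\head{Optimality of the Gap-dependent Bound}
Fix the rates and a sequence of fraction vectors $\tau(T)$ with slack at least $c_0>0$. Policies may be randomized and may depend on $T$. A policy is \emph{consistent} if $R_\pi(T)=o(T^a)$ for every instance and every $a>0$.

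\begin{theorem}\label{thm:lower}
On every instance, every consistent policy satisfies $R_\pi(T)\ge\Phi(T)-o(\log T)$.
\end{theorem}

Both versions of our algorithm are consistent, so both have regret $\Phi(T)+o(\log T)$. For fixed positive fractions, $\Phi(T)=\Gamma\log T+O(1)$. This proves the optimality of \eqref{e:new}.

\head{Gap-independent Lower Bounds}
Theorem 4.8 of FLS gives a lower bound of order $s\sqrt{KT}$. The first claim below is that bound for Bernoulli rewards. The second shows that the factor $s$ can be dropped when the rates stay below one.

\begin{theorem}\label{thm:freelower}
Let $T\ge K$. Every policy has regret at least $s\sqrt{KT}/150$ on some Bernoulli instance. If $K\ge3$ and $A_{\max}=\max_kA_k<1$, every policy also has regret at least $(1-A_{\max})\sqrt{KT}/640$ on some Bernoulli instance.
\end{theorem}

Our last result explains why there are two versions.

\begin{theorem}\label{thm:trade}
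Let $\tau_k\equiv1/(2K)$, $A_k\equiv1/4$ and $b\ge1$. Put $m=T/(2K)$ and $\eta=b\sqrt{(\log m)/m}$, and assume $m\ge2^{14}$ and $\eta\le1/4$. Suppose that, on every Bernoulli instance, a policy has $\E D_k(T)\le\sqrt m$ for every arm with $c_k\ge\eta$. Then on some Bernoulli instance
\[
R_\pi(T)\ge\frac{\sqrt{KT\log m}}{250\,b}.
\]
\end{theorem}

When also $T\ge4K^2$, the guarantee in Theorem \ref{thm:finite}a implies this hypothesis with $b=20$. That guarantee therefore forces worst-case regret of order $\sqrt{KT\log T}$, which is the order the plain version attains.

\section{Comments on the Shadow-Price UCB Algorithm}

\head{When the fractions vanish}
FLS remark that their analysis should extend to polynomially decaying fractions. For $\tau_k=T^{-b_k}$ with $0<b_k<1$, formula \eqref{e:Phi} gives the optimal coefficient of $\log T$ as
\[
\sum_{k\in\Anc}(\Delta_k-A_k)\max\Bigl\{\frac1{I_k(\mu^*)},\ \frac{1-b_k}{I_k(\mu^*-A_k)}\Bigr\}.
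\]
The regime changes at $b_k=1-I_k(\mu^*-A_k)/I_k(\mu^*)$. Beyond this point, the samples needed to rule out $k$ as the best arm already suffice to reject its quota. If all $\tau_kT=o(\log T)$, the coefficient is the classical $\sum_{k:\Delta_k>0}\Delta_k/I_k(\mu^*)$.

\head{Connections to other bandit models}
Constants that involve the divergence to a threshold other than $\mu^*$ also arise in budgeted multiple-play bandits \citep{luedtke}. Theorem \ref{thm:main}d is the penalized counterpart of the bounded regret found by \citet{patil} under hard constraints, where compulsory pulls supply the exploration.

\head{Outline of the proof}
Because the price contains no bonuses, the arms can be analyzed one at a time. After a random time with bounded mean, the price stays above $\mu^*$ (up to a small tolerance in the clipped version). This bounds $N_k(T)$ by two passage times that depend only on the rewards of arm $k$. In the other direction, unowned rounds drive the price down towards $\mu^*$, so an arm with $c_k>0$ is refused only finitely often. It owns slightly more than its share of the rounds, and therefore recovers the pulls it missed.

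\section{Conclusion}

For bounded rewards and slack bounded away from zero, the optimal gap-dependent penalized regret is $\Phi(T)+o(\log T)$. One policy attains it together with bounded maximal shortfall and, for bounded rates, the optimal worst-case order. We have not determined the worst-case rate when the slack tends to zero and some rates are close to or above one. The bound $U_k$ uses all past rewards of an arm and costs more to compute than the index of FLS, and we report no experiments.

\appendix
\section*{Overview of Appendix}

Sections \ref{a:upper} and \ref{a:lower} treat the gap-dependent bounds, and Sections \ref{a:free} and \ref{a:freelower} the gap-independent ones. Section \ref{a:max} proves the three shortfall results (Theorems \ref{thm:fair}, \ref{thm:finite}a and \ref{thm:max}). From Section \ref{a:upper} it uses only Lemmas \ref{l:opt} and \ref{l:pass}.

Besides \eqref{e:calendar} and textbook inequalities, we use two known facts.

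\smallskip\noindent\textit{Fact 1} (\citealp{ht}; reproved in \citealp{switch}). Let $X$ have law $F$ on $[0,1]$, and let $0<\theta<1$. Then
\[
\Kinf(F,\theta)=\max_{0\le z\le1}\E\log\Bigl(1-z+z\frac{1-X}{1-\theta}\Bigr).
\]
At a maximizer, the logarithm $Y$ inside the expectation satisfies $\E e^{-Y}\le1$. Moreover $\Kinf(F,\theta)\ge2(\theta-\E X)_+^2$ by Pinsker's inequality. The map $\theta\mapsto\Kinf(F,\theta)$ is finite and convex on $(0,1)$, hence continuous.

\smallskip\noindent\textit{Fact 2} \citep[Theorem 14.2 and Lemma 15.1]{book}. Let instances $\nu,\nu'$ differ only in arm $k$, and put $d=\KL(\nu_k,\nu_k')$. Under any policy, the laws $\PP,\PP'$ of the history have divergence $d\,\E N_k(T)$. Every event $\mathcal E$ satisfies $\PP(\mathcal E)+\PP'(\mathcal E^c)\ge\frac12e^{-d\,\E N_k(T)}$.

\section{Proof of Gap-dependent Upper Bounds}\label{a:upper}

For real $t>0$ and $\epsilon\ge0$, define
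\begin{gather*}
H_k=\sup\Bigl\{x\ge0:h(x)\le\sup_nM_{k,n}(\mu_k)\Bigr\},\\
Z_k(t)=\sup_n\,(\mu_k-V_k(n,t))_+,\qquad W_k(\epsilon)=\sup\{t>0:Z_k(t)>\epsilon\}.
\end{gather*}
The function $Z_k$ is nonincreasing. In the plain version, $Z_k$ and $W_k$ are identically zero.

\begin{lemma}\label{l:opt}
We have $\E H_k\le1$, and $U_k(n,x)\ge\mu_k$ for all $n$ and all $x>H_k$. Moreover $\E Z_k(t)\le2.43\sqrt{K/t}$, and $\E W_k(\epsilon)\le7K/\epsilon^2$ for $\epsilon>0$.
\end{lemma}

\begin{proof}
The claim on $U_k$ follows from the definitions. The process $M_{k,n}(\mu_k)$ is a nonnegative martingale with mean one. Ville's inequality gives $\PP(H_k>x)\le1/h(x)$, and $\int_0^\infty dx/h(x)=1$.

For $Z_k$ we use the peeling argument from the analysis of MOSS. Put $x=t/K$. If $\mu_k-V_k(n,t)>\epsilon$ for some $n\in[2^r,2^{r+1})$, then
\[
n(\mu_k-\hat\mu_{k,n})>2^r\epsilon+\sqrt{2^{r+1}\log_+(x/2^{r+1})}.
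\]
By Hoeffding's maximal inequality, this has probability at most $4^{r+1}x^{-2}e^{-2^r\epsilon^2}$. Now $4^re^{-2^r\epsilon^2}\le\frac83\int_{2^{r-1}}^{2^r}ye^{-y\epsilon^2}dy$, so summing over $r\ge0$ gives
\[
\PP(Z_k(t)>\epsilon)\le\min\{1,\ 11K^2/(t^2\epsilon^4)\}.
\]
The integral of the right side over $\epsilon$ is $\frac43\,11^{1/4}\sqrt{K/t}$. Its integral over $t$ is $2\sqrt{11}\,K/\epsilon^2$. Since $W_k(\epsilon)>t$ implies $Z_k(t)>\epsilon$, both bounds follow.
\end{proof}

Define the passage time $\rho_k(\theta,x)=\inf\{n\ge0:U_k(n,x)<\theta\}$. It is nonincreasing in $\theta$ and nondecreasing in $x$. Also, $U_k(n,x)\ge\theta$ holds exactly when $n<\rho_k(\theta,x)$.

\begin{lemma}\label{l:pass}
Let $g>0$ and $x\ge0$. Write $\theta=\mu_k+g$, $\rho=\rho_k(\theta,x)$ and $\ell=\ell(x)$.
\begin{itemize}
\item[(i)] $\E(\min\{\rho,x+1\}-4\ell/g^2)_+\le2$.
\item[(ii)] $\PP(\rho>n)\le(x+e)^{-5}$ for integers $n$ with $8\ell/g^2\le n\le x+1$.
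\item[(iii)] If $\theta<1$ and $I=I_k(\theta)$, there is $C=C(\nu_k,\theta)$ such that
\[
\E(\rho-\ell/I)_+\le C\sqrt\ell,\qquad \E\rho\le(\ell+3\log\ell+C)/I .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The integrand defining $M_{k,n}$ is a nonnegative combination of the functions $z^j(1-z)^{n-j}$. Each of these is at most $1/\binom nj$ and has integral $1/((n+1)\binom nj)$. This gives Cover's bound
\begin{equation}\label{e:cover}
(n+1)M_{k,n}(\theta')\ge\max_{0\le z\le1}\prod_{i\le n}\Bigl(1-z+z\frac{1-X_{k,i}}{1-\theta'}\Bigr).
\end{equation}
By Fact 1 for the empirical law, the right side is at least $\exp(2n(\theta'-\hat\mu_{k,n})_+^2)$. For $1\le n\le x+1$ we have $(n+1)h(x)\le e^{3\ell}$, because $\ell^2\le x+e$. Since $M_{k,n}(\cdot)$ is nondecreasing and $U_k\le1$, it follows that
\begin{equation}\label{e:hoeff}
U_k(n,x)\le\hat\mu_{k,n}+\sqrt{3\ell/(2n)},\qquad1\le n\le x+1 .
\end{equation}

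\textit{Parts (i) and (ii).} If $a\ge4$ and $a\ell/g^2\le n\le x+1$, then \eqref{e:hoeff} and Hoeffding's inequality give
\[
\PP(\rho>n)\le\exp\bigl(-2(\sqrt a-\sqrt{3/2})^2\ell\bigr).
\]
For $a=8$ this is at most $e^{-5\ell}$, which is (ii). For $a=4$ it is at most $e^{-\ell}$. To get (i), take $n=\lceil4\ell/g^2\rceil$. If $n>x+1$, the variable in (i) is at most one. Otherwise its mean is at most $1+(x+1)e^{-\ell}\le2$.

\textit{Part (iii).} Let $Y_i$ be the variable $Y$ of Fact 1 for $(\nu_k,\theta)$, evaluated at $X_{k,i}$, and let $S_n=Y_1+\dots+Y_n$. Then $\E Y_i=I>0$, $Y_i\le B:=-\log(1-\theta)$ and $\E e^{-Y_i}\le1$. If $M_{k,n}(\theta)>h(x)$, then continuity and monotonicity of $M_{k,n}(\cdot)$ give $U_k(n,x)<\theta$. Hence, by \eqref{e:cover},
\begin{equation}\label{e:walk}
\rho>n\quad\Longrightarrow\quad S_n\le\ell+2\log\ell+\log(n+1).
\end{equation}

We bound the lower tail of $S_n$ in the manner of \citet{switch}. Put $v=B^2+3$. For $0\le u\le1/2$, Taylor's formula gives
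\[
\E e^{-uY_1}\le1-uI+\tfrac{u^2}2\E\bigl[Y_1^2\max\{1,e^{-Y_1/2}\}\bigr]\le e^{-uI+u^2v/2}.
\]
The last step uses $y^2e^{-y/2}\le3e^{-y}$ for $y<0$. For $0\le r\le nI$, the choice $u=r/(nv)\le B/v\le1/2$ yields $\PP(S_n\le nI-r)\le e^{-r^2/(2nv)}$.

Write $n=\ell/I+y$. There is $C_1=C_1(I)\ge1$ such that $y\ge C_1\sqrt\ell$ implies $2\log\ell+\log(n+1)\le Iy/2$, since then $\ell\le y^2$ and $y\ge C_1$. For such $y$, take $r=Iy/2$ and use \eqref{e:walk}:
\[
\PP(\rho>n)\le\exp\Bigl(-\frac{I^2y^2}{8v(\ell/I+y)}\Bigr)\le e^{-I^3y^2/(16v\ell)}+e^{-I^2y/(16v)}.
\]
Sum over the integers $n\ge\ell/I$, bounding the terms with $y<C_1\sqrt\ell$ by one. This proves the first claim, and shows that $\E\rho\le C_2\ell$ for some $C_2=C_2(\nu_k,\theta)$.

For the second claim, let $\rho'=\min\{\rho,m\}$ for an integer $m\ge1$. By \eqref{e:walk} at $n=\rho'-1$, we have $S_{\rho'}\le\ell+2\log\ell+\log\rho'+B$. Wald's identity and Jensen's inequality give $I\,\E\rho'\le\ell+2\log\ell+\log(C_2\ell)+B$. Let $m\to\infty$.
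\end{proof}

Fix an optimal arm $k^*$ and put $t_*(\epsilon)=2H_{k^*}+2W_{k^*}(\epsilon)$. By Lemma \ref{l:opt}, its mean is at most $2$ in the plain version and at most $2+14K/\epsilon^2$ in the clipped version.

\begin{lemma}\label{l:count}
For every arm $k$ and every $\epsilon\ge0$,
\[
N_k(T)\le\max\Bigl\{t_*(\epsilon),\ \rho_k(\mu^*-\epsilon,T),\ \min\bigl\{\tau_kT+1,\ \rho_k(\mu^*-A_k-\epsilon,\tau_kT)\bigr\}\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $N_k(T)\ge1$. Let $t\le T$ be the last round in which $k$ is pulled, and let $n=N_k(t-1)=N_k(T)-1$. If $t\le t_*(\epsilon)$, we are done. Otherwise $i_{k^*}(u)\ge\mu^*-\epsilon$ for all $u\ge t/2$, so $\lambda_t\ge\mu^*-\epsilon$.

If $t$ is a free round, then $U_k(n,T)\ge i_k(t)\ge\lambda_t$, so $n<\rho_k(\mu^*-\epsilon,T)$. If $t$ is a quota round, then $n<\tau_kT$ and $U_k(n,\tau_kT)\ge q_k(t)\ge\lambda_t-A_k$, so $n<\rho_k(\mu^*-A_k-\epsilon,\tau_kT)$.
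\end{proof}

\head{Proof of Theorem \ref{thm:main}}
By Theorem \ref{thm:max}, $\sum_kc_k\E D_k(T)$ is bounded by a constant depending only on $\nu$, $A$ and a lower bound for $s$. In view of \eqref{e:loss}, it remains to bound $\E\phi_k(N_k(T))$ for arms with $\Delta_k>0$.

\textit{Parts a and b.} In the plain version take $\epsilon=0$. In the clipped version take $\epsilon>0$ smaller than all the positive values among the $\Delta_k$ and $g_k$. Let $n_k^\epsilon$ be $n_k^*$ with $\mu^*$ replaced by $\mu^*-\epsilon$ in \eqref{e:Phi}.

Apply Lemma \ref{l:pass}(iii) to the first passage time in Lemma \ref{l:count}, and also to the second if $k\in\Anc$. If $k\in\Acr$, use $n_k^\epsilon\ge\tau_kT$ instead. This gives
\[
\E(N_k(T)-n_k^\epsilon)_+\le\E t_*(\epsilon)+1+C_\epsilon\sqrt{\ell(T)},
\]
with $C_\epsilon$ independent of $T$ and of the fractions. As $\phi_k$ is nondecreasing and $1$-Lipschitz, the right side also bounds $\E\phi_k(N_k(T))-\phi_k(n_k^\epsilon)$. This proves part a.

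By continuity of $I_k$, we have $n_k^\epsilon\le n_k^*+\delta(\epsilon)\ell(T)$. Here $\delta(\epsilon)$ does not depend on $T$ or the fractions, and tends to zero with $\epsilon$. Letting $T\to\infty$ and then $\epsilon\to0$ proves part b.

\textit{Parts c and d.} For $k\in\Acr$, take $\epsilon=\Delta_k/2$ in either version. Once $\tau_kT\ge16\ell(T)/\Delta_k^2$, Lemmas \ref{l:count} and \ref{l:pass}(i), together with $N_k(T)\le T$, give
\[
\E(N_k(T)-\tau_kT)_+\le\E t_*(\epsilon)+3.
\]
So $\E\phi_k(N_k(T))$ is bounded in $T$, which proves part d.

For $k\in\Anc$ in the plain version, Lemma \ref{l:count} and monotonicity give $N_k(T)\le t_*(0)+\rho_k(\mu^*-A_k,T)$. Lemma \ref{l:pass}(iii) then yields
\[
\E N_k(T)\le\frac{\log T}{I_k(\mu^*-A_k)}+O(\log\log T).
\]
Also, Lemma \ref{l:pass}(i) gives $\E(N_k(T)-\tau_kT)_+\le4$ once $\tau_kT\ge4\ell(T)/g_k^2$. Part c follows from the definition of $\phi_k$. \qed

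\head{Proof of Theorem \ref{thm:finite}, parts b--d}
For $\Delta_k>0$ let
\[
\bar N_k=\max\bigl\{4\ell(T)/\Delta_k^2,\ \min\{\tau_kT,\,4\ell(\tau_kT)/g_k^2\}\bigr\}.
\]
Use Lemma \ref{l:count} with $\epsilon=0$, truncating its second entry at $T$. Each of the three entries exceeds $\bar N_k$ by at most $2$ in mean positive part. For the first this is $\E t_*(0)\le2$, and for the second it is Lemma \ref{l:pass}(i). For the third it is immediate if the inner minimum in $\bar N_k$ equals $\tau_kT$, and is Lemma \ref{l:pass}(i) otherwise.

Hence $\E(N_k(T)-\bar N_k)_+\le6$. This gives parts b and c, and also $\E\phi_k(N_k(T))\le\phi_k(\bar N_k)+6\Delta_k$. By the definition of $\phi_k$ and \eqref{e:phi}, $\phi_k(\bar N_k)$ is at most the $k$th term in the first line of part d. For $c_k>0$, part a, Theorem \ref{thm:max} and $D_k(T)\le\tau_kT$ give
\[
\E D_k(T)\le4+\tau_k\min\{T,t_0(c_k)\}\one\{k\in\mathcal B_T\}.
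\]
Insert these bounds into \eqref{e:loss} and use $\Delta_k+c_k=\max\{\Delta_k,A_k\}$. \qed

\section{Proof of Gap-dependent Lower Bound}\label{a:lower}

We use the change-of-measure method of \citet{lai}, with one alternative for each of the two questions. Let $\nu'$ differ from $\nu$ only in arm $k$, with $d=\KL(\nu_k,\nu_k')<\infty$. Let $R,R'$ be the two regrets. Suppose that $\Lambda\ge y$ on an event $\mathcal E$ in instance $\nu$, and $\Lambda\ge y$ on $\mathcal E^c$ in instance $\nu'$. Since $\Lambda\ge0$, Fact 2 gives
\begin{equation}\label{e:two}
R+R'\ge\tfrac y2\,e^{-d\,\E N_k(T)}.
\end{equation}
For a consistent policy and fixed $\nu'$, we have $\log_+(R+R')=o(\log T)$. The alternative $\nu_k'=\delta_1$ has infinite divergence, so excluding it does not change $I_k$.

\textit{Arm $k$ might be the best arm.} Let $\Delta_k>0$ and choose $\nu_k'$ with mean $\mu_k'>\mu^*$. Take $\mathcal E=\{N_k(T)\ge(\tau_k+s/2)T\}$. On $\mathcal E^c$ we have $\sum_{j\ne k}(N_j(T)-\tau_jT)\ge sT/2$. By \eqref{e:phi}, inequality \eqref{e:two} holds with $y=\min\{\Delta_k,\mu_k'-\mu^*\}c_0T/2$. Thus $d\,\E N_k(T)\ge\ell(T)-o(\log T)$. Since $d$ can be arbitrarily close to $I_k(\mu^*)$,
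\begin{equation}\label{e:lb1}
\E N_k(T)\ge\ell(T)/I_k(\mu^*)-o(\log T).
\end{equation}

\textit{Arm $k$ might be worth its quota.} Let $k\in\Anc$ with $A_k>0$, and choose $\nu_k'$ with mean $\mu_k'>\mu^*-A_k$. In $\nu'$, the coefficient of $D_k(T)$ in \eqref{e:loss} is $c_k'=A_k-(\mu^*-\mu_k')_+>0$. With $\mathcal E=\{N_k(T)\ge\tau_kT/2\}$, inequality \eqref{e:two} holds for $y=\min\{g_k,c_k'\}\tau_kT/2$. Hence $d\,\E N_k(T)\ge\ell(\tau_kT)-o(\log T)$, a bound that is trivial at horizons with $\tau_kT\le1$. As $\ell(\tau_kT)\le\ell(T)$, we may let $d$ decrease to its infimum:
\begin{equation}\label{e:lb2}
\E N_k(T)\ge\ell(\tau_kT)/I_k(\mu^*-A_k)-o(\log T).
\end{equation}
If $A_k=0$, then \eqref{e:lb2} already follows from \eqref{e:lb1}.

Therefore $\E N_k(T)\ge n_k^*-o(\log T)$ for $k\in\Anc$. For $k\in\Acr$, the function $\phi_k$ vanishes on $[0,\tau_kT]$, so $\phi_k(n_k^*)=\phi_k(\ell(T)/I_k(\mu^*))$ and \eqref{e:lb1} suffices. Since each $\phi_k$ is convex, nondecreasing and $1$-Lipschitz,
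\[
R_\pi(T)\ge\sum_k\phi_k(\E N_k(T))\ge\Phi(T)-o(\log T).
\]
This proves Theorem \ref{thm:lower}. \qed

\section{Proof of Maximal Inequality}\label{a:max}

\begin{lemma}\label{l:price}
For $c>0$ let $G(c)=\sup\{t:\lambda_t>\mu^*+c\}$. In either version, $\E[G(c)\one\{G(c)\ge t_0(c)\}]\le1$.
\end{lemma}

\begin{proof}
As $\lambda_t\le1$, we may assume $c<1$. Let $t\ge t_0(c)$ and $n=\lceil8\ell(t)/c^2\rceil$, so that $n<9\ell(t)/c^2\le t$. By \eqref{e:calendar}, the number of unowned rounds in $[t/2,t]$ is at least
\[
st/4-2\ge10K\ell(t)/c^2-2\ge9K\ell(t)/c^2>Kn .
\]
So in one of these rounds, say $u$, the pulled arm $j$ has $N_j(u-1)\ge n$. That round is free, which gives $U_j(n,t)\ge i_j(u)=\max_ki_k(u)\ge\lambda_t$.

Thus $\lambda_t>\mu^*+c$ implies $\rho_j(\mu_j+c,t)>n$ for some $j$. By Lemma \ref{l:pass}(ii), this has probability at most $K(t+e)^{-5}$. Since $t_0(c)\ge40K\ge80$, the expectation is at most $\sum_{t\ge t_0(c)}tK(t+e)^{-5}\le\sum_{t\ge80}t^{-3}\le1$.
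\end{proof}

\begin{lemma}\label{l:short}
If $D_k(t)>2$, there is a refusal $u\in(st/2,t]$ of arm $k$ with $D_k(t)\le2+\tau_ku$.
\end{lemma}

\begin{proof}
Let $u\le t$ be the last round owned by $k$ that is not a quota round, with $u=0$ if there is none. By \eqref{e:calendar},
\[
N_k(t)\ge N_k(u)+p_k(t-u)-2 .
\]
If $u=0$ or $k$ is not behind in round $u$, then $N_k(u)\ge\tau_ku$ and hence $D_k(t)\le2$. So $u$ is a refusal. Using $\tau_k=p_k(1-s/2)$, we get $D_k(t)\le2+p_k(u-st/2)$. This forces $u>st/2$. Finally, $t\ge u$ gives $p_k(u-st/2)\le\tau_ku$.
\end{proof}

\head{Proof of Theorems \ref{thm:fair}, \ref{thm:finite}a and \ref{thm:max}}
We may assume $\tau_k>0$. Take $\epsilon=0$ in the plain version and $\epsilon=c_k/2$ in the clipped version. If $\tau_ku>H_k$, $u>W_k(\epsilon)$ and $u>G(c_k-\epsilon)$, then
\[
q_k(u)+A_k\ge\mu_k-\epsilon+A_k=\mu^*+c_k-\epsilon\ge\lambda_u .
\]
So every refusal $u$ of $k$ satisfies
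\begin{equation}\label{e:ref}
u\le\max\{H_k/\tau_k,\ W_k(\epsilon),\ G(c_k-\epsilon)\}.
\end{equation}
The right side is finite almost surely, and Lemma \ref{l:short} gives Theorem \ref{thm:fair}. It also gives
\[
\sup_tD_k(t)\le2+H_k+\tau_kW_k(\epsilon)+\tau_kG(c_k-\epsilon).
\]
Taking means with Lemmas \ref{l:opt} and \ref{l:price} proves Theorem \ref{thm:max}.

In the plain version with $t\ge2t_0(c_k)/s$, the refusal in Lemma \ref{l:short} has $u>t_0(c_k)$. Then \eqref{e:ref} gives $D_k(t)\le2+H_k+G(c_k)\one\{G(c_k)\ge t_0(c_k)\}$. This bound does not depend on $t$ and has mean at most $4$, which proves Theorem \ref{thm:finite}a. \qed

\section{Proof of Gap-independent Upper Bounds}\label{a:free}

\head{Step 1: dividing the loss among the rounds}
Let $Q_k$ and $F_k$ count the pulls of $k$ in quota rounds and in free rounds up to $T$. Since $Q_k\le\tau_kT+1$,
\[
\phi_k(N_k(T))\le g_kQ_k+\Delta_kF_k+\min\{\Delta_k,A_k\}.
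\]
Call a refusal $t\le T$ of $k$ \emph{late} if $\tau_kt>H_k$, and let $L_k$ be the number of late refusals. Let $u\le T$ be the last round owned by $k$ in which either $k$ is not behind or $\tau_ku\le H_k$, with $u=0$ if there is none. Then $\tau_ku-N_k(u)\le H_k$. Every later round up to $T$ owned by $k$ is a quota round or a late refusal. By \eqref{e:calendar} and $p_k\ge\tau_k$,
\[
D_k(T)\le2+H_k+L_k .
\]

Charge $g_{\pi_t}$ to each quota round and $\Delta_{\pi_t}$ to each free round. Charge a further $c_k$ to each late refusal of $k$. Let $\chi_t$ be the total charge of round $t$. Since $\E H_k\le1$ and $\min\{\Delta_k,A_k\}+c_k=A_k$, identity \eqref{e:loss} gives
\[
R(T)\le3\sum_kA_k+\sum_{t\le T}\E\chi_t .
\]

\head{Step 2: bounding one charge}
Put $O_t=(i_{\pi_t}(t)-\mu_{\pi_t})_+$ and $Z_0\equiv0$. We claim that
\[
\chi_t\le(\mu^*-\lambda_t)_++Z_{\sigma_t}(t)+O_t .
\]
\begin{itemize}
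\item In a quota round of $k$, we have $\lambda_t\le i_k(t)+A_k$. So $\Delta_k-A_k\le\mu^*-\lambda_t+O_t$.
\item In a free round with no further charge, we have $\lambda_t\le i_{\pi_t}(t)$. So $\Delta_{\pi_t}\le\mu^*-\lambda_t+O_t$.
\item In a late refusal of an arm $k$ with $c_k>0$, we have $\mu_k-Z_k(t)+A_k\le q_k(t)+A_k<\lambda_t\le i_{\pi_t}(t)$. So $\chi_t=\mu_k+A_k-\mu_{\pi_t}\le Z_k(t)+O_t$.
\end{itemize}

\head{Step 3: summing}
The remaining estimates follow the usual analysis of MOSS. We have $(\mu^*-\lambda_t)_+\le\one\{t\le2H_{k^*}\}+Z_{k^*}(t/2)$. The indicators contribute at most $2\le1.42\sqrt{KT}$ in mean. The terms involving $Z$ vanish in the plain version. In the clipped version, Lemma \ref{l:opt} bounds their total mean by $2.43\cdot2(1+\sqrt2)\sqrt{KT}\le11.74\sqrt{KT}$.

First pulls contribute at most $\min\{K,T\}\le\sqrt{KT}$ to $\sum_tO_t$. Put $\delta=\sqrt{K/T}$. If $\pi_t=k$ and $N_k(t-1)=n\ge1$, then
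\[
O_t\le\delta+(\hat\mu_{k,n}-\mu_k-\delta)_++\beta(n).
\]
Here $\beta(n)=\sqrt{(2/n)\log_+(T/(Kn))}$ in the clipped version. In the plain version, $\beta(n)=\sqrt{3\ell(T)/(2n)}$ by \eqref{e:hoeff}. Each pair $(k,n)$ occurs at most once.

The terms $\delta$ sum to at most $\sqrt{KT}$. By Hoeffding's inequality,
\[
\sum_k\sum_{n\ge1}\E(\hat\mu_{k,n}-\mu_k-\delta)_+\le K\sum_{n\ge1}\sqrt{\frac{\pi}{8n}}\,e^{-2n\delta^2}\le\frac{\pi K}{4\delta}\le0.79\sqrt{KT}.
\]
In the clipped version, the terms $\beta$ sum to at most $K\int_0^{T/K}\beta(y)\,dy=2\sqrt{\pi KT}\le3.55\sqrt{KT}$. In the plain version they sum to at most $\sum_k\sqrt{6\ell(T)N_k(T)}\le\sqrt{6KT\ell(T)}$.

The coefficients add up to $1.42+11.74+2.79+3.55<20$ in the clipped version, and to $1.42+2.79+\sqrt6<7$ in the plain version. This proves Theorem \ref{thm:free}. \qed

\section{Proof of Gap-independent Lower Bounds}\label{a:freelower}

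All instances in this section are Bernoulli. We use $\kl(p,p')\le(p-p')^2/(p'(1-p'))$.

\head{Proof of Theorem \ref{thm:freelower}}
For the first claim, let $J=[K]$ and $w=1$. For the second, let $J$ consist of $\lceil K/2\rceil$ arms with the smallest fractions, and let $w=1-A_{\max}$. Put
\[
s_J=1-\sum_{k\in J}\tau_k,\qquad a=1-\frac w2,\qquad\eta=\frac w8\sqrt{\frac{|J|-1}{T}} .
\]
Fix $i\in J$. In instance $\nu$, arm $i$ has mean $a+\eta$, the other arms of $J$ have mean $a$, and arms outside $J$ have mean zero. Arms outside $J$ then have $g_k\ge\eta$.

Choose $j\in J\setminus\{i\}$ with $\E N_j(T)\le T/(|J|-1)$. Obtain $\nu'$ by raising the mean of $j$ to $a+2\eta\in[1/2,1-w/4]$. Then $d\le32\eta^2/w$, so $d\,\E N_j(T)\le1/2$.

By \eqref{e:phi}, we have $\Lambda\ge\eta((s_J+\tau_i)T-N_i(T))$ in $\nu$, and $\Lambda\ge\eta(N_i(T)-\tau_iT)$ in $\nu'$. Apply \eqref{e:two} with $\mathcal E=\{N_i(T)\le(\tau_i+s_J/2)T\}$ and $y=\eta s_JT/2$:
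\[
\max\{R,R'\}\ge\frac{w\,s_J\sqrt{(|J|-1)T}}{64\sqrt e}.
\]
For the first claim, use $s_J=s$ and $|J|-1\ge K/2$. For the second, use $s_J\ge1-|J|/K\ge1/3$ and $|J|-1\ge K/4$. \qed

\head{Proof of Theorem \ref{thm:trade}}
Let $\mu_1=3/4$ and $\mu_k=1/2-\eta$ for $k\ge2$, so that $g_k=\eta$ for these arms. We show that $\E N_k(T)\ge m/(88b^2)$ for each $k\ge2$.

We may assume $\E N_k(T)\le m/8$. Then $\mathcal E=\{N_k(T)\le m/2\}$ has probability at least $3/4$. Obtain $\nu'$ by raising $\mu_k$ to $1/2+\eta$. There $c_k'=\eta$, so the hypothesis and Markov's inequality give $\PP'(\mathcal E)\le2/\sqrt m$. By Fact 2 and data processing,
\[
d\,\E N_k(T)\ge\kl(\PP(\mathcal E),\PP'(\mathcal E))\ge\tfrac34\log\tfrac{\sqrt m}2-\log2\ge\tfrac14\log m ,
\]
where the last step uses $m\ge2^{14}$. Since $\eta\le1/4$, we have $d\le22\eta^2$, and the claim follows. Therefore
\[
R_\pi(T)\ge\frac{(K-1)\eta m}{88b^2}\ge\frac{\sqrt{KT\log m}}{250\,b}.
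\]

It remains to verify the remark after the theorem. Let $b=20$, $T\ge4K^2$ and $t=\lfloor T/4\rfloor$. Then $s=1/2$ and $\ell(t)\le\log T\le2\log m$, so $40K\ell(t)/(s\eta^2)\le T/5\le t$. Hence $T\ge2t_0(c_k)/s$ whenever $c_k\ge\eta$, and Theorem \ref{thm:finite}a gives $\E D_k(T)\le4\le\sqrt m$. \qed

\end{document}
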